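# (1+ε)D Weights Suffice: The Eigenvalue Floor After a Noisy Warm-Up, for Random Polynomial Readouts of High Odd Degree

Claude

*Autonomous unpublished manuscript*

Notes, January 2027

## 1 Introduction and Summary

**Model.** We use the setting of Edmonds (*Training the Middle Layer: The Eigenvalue Floor Along Gradient Descent*, October 2026). A trained matrix $W\in\mathbb R^{M'\times M}$ sends unit features $x_1,\dots,x_D$ to $z_d=Wx_d$, and a frozen readout $f$ produces the outputs. Put
$$e_d=f(z_d)-y_d,\qquad \mathcal E=\|e\|^2,\qquad g_d=\nabla f(z_d),\qquad \alpha_d=\|g_d\|^2 .$$
Let $X$ and $G$ have columns $x_d$ and $g_d$. The rate matrix, or tangent kernel, is $R=(G^TG)\odot(X^TX)$.

Here the $x_d$ are uniform on the sphere, the labels $y_d$ are $N(0,s^2)$, and $W_0$ has $N(0,1/M)$ entries. The readout is the isotropic Gaussian process with kernel $(z^Tz')^p$:
$$f(z)=\langle T,z^{\otimes p}\rangle,\qquad T\text{ with i.i.d. }N(0,1)\text{ entries}.$$
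All of these are independent.

**The question.** If $MM'<D$, then almost surely no $W$ fits the labels. Edmonds conjectures a floor $\lambda_{\min}(R)\ge c\,\alpha_{\min}$ along gradient descent (GD) once $MM'\ge CD$, in the strongest form for every $C>1$. This would make training fast as soon as counting allows a solution.

Perturbing around $W_0$ cannot reach that regime, because the kernel changes by far more than its smallest eigenvalue. We reach it by adding arbitrarily small noise for a number of steps that does not depend on $D$.

**The training rule.** Let $\tilde W_j$ be independent copies of $W_0$, let $n=\lceil\tau/\eta\rceil$, and run
$$W_{j+1}=W_j-\frac{\eta}{M}\nabla_W\mathcal E(W_j)+\mathbf 1_{j<n}\Big(-\eta\theta\,W_j+\sqrt{2\eta\theta}\,\tilde W_j\Big).$$
The first $n$ steps are the *warm-up*, a Langevin iteration at temperature $\theta$. All later steps are plain GD.

**Theorem 1** ([PROVED]). *Fix $C'\ge C>1$, $s>0$ and an odd degree $p\ge23$. Suppose*
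$$CD\le MM'\le C'D,\qquad 1/C'\le M'/M\le C' .$$
*There are $c,K,\theta_0>0$, depending only on $(C,C',s,p)$, with the following property. Fix any $\theta\in(0,\theta_0]$ and $\tau\ge K/\theta^2$, and then any sufficiently small $\eta>0$, all independent of $D$. With probability $1-D^{-\omega(1)}$:*

*(a) $\lambda_{\min}(R_j)\ge c\,\alpha_{\max}(j)$ for every $j\ge n$;*

*(b) $\mathcal E_j\le K\theta D\,(1-c\eta)^{j-n}$ for every $j\ge n$;*

*(c) $\lambda_{\min}(R_j)\ge e^{-K/\theta}\alpha_{\max}(j)$ for every $j<n$.*

So with $(1+\varepsilon)D$ weights, the mean squared error falls below $\delta$ in $O(\log(1/\delta))$ iterations, uniformly in $D$. The threshold $C=1$ is exact. Training is not lazy: for large $s$ the kernel grows by an arbitrarily large factor (Remark 14).

A floor that deteriorates with the noise level, as in (c), is to be expected. The point is that the constant in (a) *does not depend on $\theta$*, while the error left by the warm-up tends to zero with $\theta$.

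**What is not proved.** Theorem 1 gives the conclusion of the strongest form of the conjecture for this training rule and this readout. The noiseless case $\theta=0$ remains open for this readout. We have not tried to minimize the degree.

**Earlier work.**

- Montanari and Zhong (arXiv:2007.12826) and Bombari, Amani and Mondelli (arXiv:2205.10217) bound the kernel at initialization with $D\,\mathrm{polylog}\,D$ weights. The latter also train, from a duplicated and rescaled initialization that keeps the weights near their start. Daniely (arXiv:2003.12895) memorizes signs in one gradient step, again with logarithmic losses.
- Montanari and Subag (arXiv:2306.13326, arXiv:2405.01735) study *independent* random polynomial equations on a sphere. Their guarantee for GD is a lazy one and needs a small enough ratio of equations to unknowns. For homogeneous systems they reach ratio $1-o(1)$ with a purpose-built Hessian descent.
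- Sellke (arXiv:2305.07956) shows that low-temperature Langevin dynamics reaches the energy of an approximate local optimum in dimension-free time. This gives neither a kernel floor nor exact solutions. His Remark 1.5 notes the difficulty of removing the noise.

We borrow Brendle's form of the Michael–Simon inequality, the Maurey–Pisier interpolation, and the sparse/non-sparse dichotomy of Rudelson and Vershynin. The entropy calculation for discretized Langevin dynamics follows Vempala and Wibisono (NeurIPS 2019).

**The idea.** Consider the graph of the map from weights to residuals, with the residuals magnified by $\theta^{-1/2}$. For our readout it is nearly a *minimal submanifold*, and such submanifolds obey a Sobolev inequality whose constant ignores their shape. A nearly stationary law of the weights therefore cannot sit on a set of small area. Both the approximate critical points with large error and the near-solutions with a degenerate kernel have small area.

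| Statement | Status | § |
|---|---|---|
| Sobolev inequality on submanifolds | Cited | 2 |
| The graph is nearly minimal at regular weights | Proved | 3.2 |
| Regular weights with a degenerate kernel have small volume | Proved | 3.3 |
| A tame path stays regular for $O(\log D)$ steps | Proved | 4 |
| The warm-up ends with error $O(\theta D)$ and a floor independent of $\theta$ | Proved | 5 |
| Plain GD then keeps the floor forever | Proved | 6 |

**Labels and conventions.** [PROVED] marks a statement proved here, and [CITED] a published theorem. Constants $K,c$ depend only on $(C,C',s,p)$ and may change from line to line. Subscripts show further dependence. The limit $D\to\infty$ is taken last. We write $a\prec b$ if $a\le(\log D)^Kb$ for large $D$, and "w.o.p." for probability $1-D^{-\omega(1)}$.

Let $N=MM'$, so $M\asymp\sqrt N\asymp\sqrt D$. We use the coordinates $w=\sqrt M\,W\in\mathbb R^N$. Put $F(w)=(f(z_d))_d$, $J=\partial F/\partial w$ and $A_d=\nabla^2f(z_d)$. Then
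$$J^Tv=M^{-1/2}G\,\mathrm{diag}(v)X^T,\qquad R=MJJ^T,\qquad Jw=pF. \tag{1}$$
We track three numbers:
$$r=\|w\|/M,\qquad \epsilon=\|e\|/M,\qquad \sigma=\lambda_{\min}(JJ^T)^{1/2}.$$

## 2 Four Basic Facts

**Lemma 2** ([PROVED]; the data). *W.o.p.:*

*(a) $\|\frac MDXX^T-I\|_{\rm op}\prec M^{-1/2}$, $|x_d^Tx_{d'}|\prec M^{-1/2}$ for $d\ne d'$, and $\|X_S\|_{\rm op}\prec1$ for every set $S$ of at most $M$ columns;*

*(b) $\|\sum_da_d(x_dx_d^T-I/M)\|_F\prec\|a\|$ for all $a\in\mathbb R^D$;*

*(c) $\|\nabla^if(z)\|_{\rm op}\le K\sqrt M\|z\|^{p-i}$ for all $z$ and $i\le p$, and $cM\le\|y\|\le KM$.*

*Proof.* Part (a) consists of standard subgaussian bounds, with a union bound over $S$. For (b), the independent vectors $x_dx_d^T-I/M$ have norm at most $1$ and covariance at most $2M^{-2}I$. Apply the matrix Chernoff bound to the sum of their outer products. For (c), a net on each of the $p$ spheres bounds the injective norm of $T$ by $K\sqrt M$. ∎

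Put $\nu(v)=\|v\|_\infty+\|v\|/\sqrt M$. Sorting the entries of $v$ by size into blocks of $M$ gives, for any matrix $B$ with $D$ columns,
$$\|B\,\mathrm{diag}(v)\|_{\rm op}\le\nu(v)\max_{|S|\le M}\|B_S\|_{\rm op}. \tag{2}$$

**Lemma 3** ([PROVED]; near independence). *Fix $z_1,\dots,z_D$ with $|z_d^Tz_{d'}-\delta_{dd'}|\le M^{-1/3}$. An event determined by the triples $(f(z_d),g_d,A_d)$ is at most twice as likely as it would be if each $z_d$ had its own independent copy of $(1+o(1))f$.*

*Proof.* The triple at $z_d$ depends only on the projection of $T$ onto the span $E_d$ of the pure tensors with at least $p-2$ factors equal to $z_d$. Split $E_d$ orthogonally according to which factors lie in $z_d^\perp$. This shows that unit vectors of $E_d$ and $E_{d'}$ have inner product at most $KM^{-(p-4)/3}$.

In orthonormal coordinates, the $D$ projections thus form a Gaussian vector of dimension $m\le KM^4$. Its covariance is within $\varepsilon=KDM^{-19/3}$ of $I$ in operator norm. Its density is at most $(\frac{1+\varepsilon}{1-\varepsilon})^{m/2}$ times that of $N(0,(1+\varepsilon)I)$, and $m\varepsilon\to0$. ∎

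Let $P_d$ project onto $z_d^\perp$ and put $A_d^\perp=P_dA_dP_d$. For a single copy, $f(z_d)$, $P_dg_d$ and $A_d^\perp$ are independent centered Gaussians. Moreover $P_dg_d$ has covariance $p\|z_d\|^{2p-2}P_d$, and $\mathrm{Var}\,\mathrm{tr}(BA_d^\perp)\le K\|B\|_F^2$ when $\|z_d\|\le2$. Euler's identity gives
$$A_d-A_d^\perp=\frac{p-1}{\|z_d\|^2}\big(z_dg_d^T+g_dz_d^T\big)-\frac{p(p-1)f(z_d)}{\|z_d\|^4}z_dz_d^T. \tag{3}$$

For independent standard Gaussian vectors $\omega,\omega'$, call $\{\omega_\varphi=\omega\cos\varphi+\omega'\sin\varphi:0\le\varphi\le\pi/2\}$ the *arc*.

**Lemma 4** ([PROVED]; concentration with symmetry). *Let $\psi_i$ be locally Lipschitz functions, and let $\Omega$ contain the arc with probability at least $1-\varepsilon\ge3/4$. Suppose that on $\Omega$ we have $\|\nabla\psi_i\|\le\kappa$, and each $\psi_i$ is uniformly within $\kappa$ of a member of a fixed subfamily of size $e^h$, where $h\ge1$.*

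*Then there are numbers $m_i$ (the centers) such that, with probability at least $1-2\varepsilon-e^{-\log^3D}$, the arc lies in $\Omega$ and $|\psi_i-m_i|\prec\kappa\sqrt h$ on it for all $i$. If $\psi_{i'}=\psi_i\circ O$ with $O$ orthogonal, then $|m_i-m_{i'}|\prec\kappa\sqrt h$.*

*Proof.* The velocity $\partial_\varphi\omega_\varphi$ is standard Gaussian and independent of $\omega_\varphi$. By Jensen's inequality,
$$\int_0^{\pi/2}|\langle\nabla\psi_i(\omega_\varphi),\partial_\varphi\omega_\varphi\rangle|\,\mathbf 1_{\omega_\varphi\in\Omega}\,d\varphi$$
is subgaussian at scale $\kappa$. Take a union bound over the subfamily. Outside probability $\varepsilon'=\varepsilon+\frac12e^{-\log^3D}$, the arc lies in $\Omega$ and every $\psi_i$ oscillates on it by $\prec\kappa\sqrt h$.

Choose a value of $\omega'$ whose conditional failure probability is at most $\varepsilon'$, and let $m_i$ be $\psi_i$ at that value. The first claim follows. If $\psi_{i'}=\psi_i\circ O$, then $\psi_i(\omega)$ is near each of $m_i$ and $m_{i'}$ with probability above $1/2$, which gives the second. ∎

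**Theorem 5** ([CITED]; Brendle, *J. Amer. Math. Soc.* 2021, arXiv:1907.09446, Theorem 1). *Let $\Sigma$ be a compact $N$-dimensional submanifold of $\mathbb R^{N+D}$, possibly with boundary, where $D\ge2$. Let $\mathcal H$ be its mean curvature vector. For smooth $q>0$,*
$$\int_\Sigma\sqrt{|\nabla q|^2+q^2|\mathcal H|^2}+\int_{\partial\Sigma}q\ \ge\ N\Big(\frac{(N+D)|B^{N+D}|}{D\,|B^D|}\Big)^{1/N}\|q\|_{L^{N/(N-1)}(\Sigma)} .$$

Here $|B^k|$ is the volume of the unit ball of $\mathbb R^k$. For $D\le N$ the constant on the right is at least $c\sqrt N$.

## 3 Uniformly over Weight Matrices

Call $w\ne0$ *spread* if $|r^{-2}z_d^Tz_{d'}-\delta_{dd'}|\le M^{-1/3}$ for all $d,d'$. Call $v\in\mathbb R^D$ *sparse* if it has at most $M^{5/4}$ nonzero entries. Call $w$ *regular* if it is spread and
$$\|J\|_{\rm op}\le K_0r^{p-1},\qquad \|J^Tv\|\ge K_0^{-1}r^{p-1}\|v\|\quad\text{for all sparse }v .$$
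The constant $K_0$ is fixed in Section 4, which does not use Lemmas 7 and 8.

In this section we condition on $X$ and $y$, and work on the event of Lemma 2. Several proofs end with a *fine net*. This means that the quantity in question is $D^K$-Lipschitz in $O(N)$ polynomially bounded parameters. A bound that fails with probability $O(e^{-N\log^2D})$ at each point then holds everywhere, w.o.p.

### 3.1 Size of the derivatives

Write $|W|_X=\max_d\|Wx_d\|$. By Lemma 2(a) this is a norm, and $\|W\|_F\le K\sqrt M|W|_X$. Define
$$\mathcal Z=\{W:|W|_X\le2,\ |z_d^Tz_{d'}|\le M^{-1/3}\text{ for }d\ne d'\},$$
$$\mathcal V=\{v:\|v\|\le1,\ \|v\|_\infty\le M^{-5/8}\},\qquad \mathcal U=\{U:\|U\|_F\le1,\ \|U\|_{\rm op}\le M^{-2/5}\}.$$

**Lemma 6** ([PROVED]). *W.o.p. the following hold, where $\Delta$ denotes the difference between any two points $W,W'$ of $\mathcal Z$.*

*(a) $\|\Delta G\|_{\rm op}\le KM|\Delta W|_X$, and $\langle\Delta J^Tv,U\rangle\le K|\Delta W|_X$ for $v\in\mathcal V$, $U\in\mathcal U$.*

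*(b) $\|\sum_dv_dA_dUx_dx_d^T\|_F\prec\sqrt M\,\nu(v)\|U\|_F$ on $\mathcal Z$, for all $v$ and $U$.*

*(c) $\sum_d\alpha_d\ge cDMr^{2p-2}$ at every spread $w$.*

*Proof.* On $\mathcal Z$ the Gram matrix of the $z_d^{\otimes7}$ has norm at most $2^{14}+DM^{-7/3}$. Hence, for arbitrary tensors $b_d$,
$$\Big\|\sum_dz_d^{\otimes7}\otimes b_d\Big\|^2\le K\sum_d\|b_d\|^2. \tag{4}$$

(a) On $\mathcal V\times\mathcal U$ we have $\|U^TU\|_F\|v\|_4^2\le M^{-2/5-5/8}$. So Lemma 2(b) gives $\sum_dv_d^2\|Ux_d\|^2\le2/M$.

Put $Y=\Delta W/|\Delta W|_X$. By telescoping, $\sqrt M\langle\Delta J^Tv,U\rangle/|\Delta W|_X$ is a sum of $p(p-1)$ terms which, up to the order of the factors, are
$$\sum_dv_d\big\langle T,\ Ux_d\otimes Yx_d\otimes z_d^{\otimes i}\otimes z_d'^{\otimes(p-2-i)}\big\rangle .$$
View this as a Gaussian process in five free variables $(v,U,Y,W,W')$. Give the first two the norms with unit balls $\mathcal V,\mathcal U$, and the others the norm $|\cdot|_X$.

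By (4), values have standard deviation at most $KM^{-1/2}$, and increments at most $KM^{-1/2}$ times the sum of the five distances. For an increment in $W$ or $W'$, telescope again. Then $p-3\ge20$ factors are shared among three points of $\mathcal Z$, so one of them occurs seven times and (4) applies.

The covering numbers are $(K/\varepsilon)^{KN}$. Dudley's bound and Gaussian concentration give a supremum of at most $KM^{-1/2}\sqrt N$, as claimed. For $\Delta G$, replace $Ux_d$ by a unit vector and $\mathcal V$ by the unit ball.

(b) Take $\|v\|=\|U\|_F=1$ and pair with a unit matrix $U'$. By Lemma 2(a), the $M$ largest values of $\|Ux_d\|^2$ sum to $\prec1$, so each other value is $\prec1/M$. The same holds for $U'$.

The at most $2M$ exceptional indices contribute $\prec\sqrt M\|v\|_\infty$ to $\sum_dv_d(U'x_d)^TA_dUx_d$, by Lemma 2(a,c). By (4), the remaining sum is Gaussian with variance $\prec M^{-2}$. A fine net bounds it by $\prec1$.

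(c) Scale to $r=1$. By Lemma 3 and a chi-square bound, the failure probability at one point is $e^{-cDM}$. Use a fine net. ∎

### 3.2 The graph is nearly minimal

**Lemma 7** ([PROVED]). *Fix a compact interval $\mathcal I\subset(0,\infty)$. W.o.p., for every $\mu\in\mathcal I$ and every regular $w$ with $r\in\mathcal I$,*
$$\Big\|\big(\mathrm{tr}[(I+\mu J^TJ)^{-1}\nabla^2F_d]\big)_d\Big\|\prec\sqrt M,$$
$$\big\|\nabla\log\det(I+\mu J^TJ)\big\|\le\frac{KM}{r}\min(1,\mu r^{2p-2}).$$

*Proof.* By homogeneity take $r=1$. We have $\nabla^2F_d[U]=M^{-1}A_dUx_dx_d^T$. So the $d$-th trace is $M^{-1}\mathrm{tr}(B_dA_d)$, where $0\preceq B_d\preceq I$ depends only on $J$ and $X$.

For the gradient, let $Y_d\in\mathbb R^{M'\times M}$ be row $d$ of $Y=\mu(I+\mu JJ^T)^{-1}J$, and put $u_d=Y_dx_d$. Then $\|u_d\|\le\sqrt\mu$, and
$$\tfrac12\nabla\log\det(I+\mu J^TJ)=M^{-1}\sum_dA_du_dx_d^T .$$

First replace $A_d$ by $A_d^\perp$ in both expressions. For independent copies, and given $J$, both become centered Gaussian vectors with covariance of norm $\prec1/M$. By Lemma 3 and a fine net, both have norm $\prec\sqrt M$.

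It remains to insert (3). That matrix has rank at most $2$ and norm at most $K\sqrt M$, so it changes each trace by at most $KM^{-1/2}$. Its three terms contribute to the gradient as follows.

- We have $g_d^Tu_d=\sqrt M\,(YJ^T)_{dd}$ and $0\le(YJ^T)_{dd}\le K\min(1,\mu)$. So the first term contributes at most $KM^{-1/2}\|W\|_F\|X\|_{\rm op}^2\min(1,\mu)\le KM\min(1,\mu)$.
- The second contributes $M^{-1/2}J^Ta$ with $\|a\|\prec M$, which has norm $\prec\sqrt M$.
- The third contributes $M^{-1}WX\,\mathrm{diag}(a)X^T$ with $\|a\|\prec\|F\|\le KM$. Lemma 2(b) gives $\|X\,\mathrm{diag}(a)X^T\|_{\rm op}\prec M$, so this also has norm $\prec\sqrt M$. ∎

### 3.3 Degenerate points have small volume

Let $B(r,\epsilon,\delta,\lambda)$ be the set of regular $w$ with $r/2\le r(w)\le2r$ for which some unit vector $v$ satisfies
$$\|J^Tv\|\le\delta r^{p-1},\qquad\|e-\lambda Mv\|\le\epsilon M .$$

**Lemma 8** ([PROVED]). *Fix a compact interval $\mathcal I\subset(0,\infty)$. W.o.p., for all $r,\epsilon,\delta\in\mathcal I$ and $0\le\lambda\le\max\mathcal I$,*
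$$\mathrm{vol}\,B(r,\epsilon,\delta,\lambda)\le(Kr)^N\min\Big(1,\frac{\epsilon+\lambda\delta}{r^p}\Big)^D\delta^{N-D},$$
*where $K$ does not depend on $\mathcal I$.*

*Proof.* A finite grid of parameters suffices. The ball $\|w\|\le2rM$ has volume at most $(Kr)^N$. By Fubini, and Markov's inequality with a factor $2^N$, it is enough to bound the probability that a fixed spread $w$ lies in $B$. Rescale to $r(w)=1$, which changes constants only, and use Lemma 3.

The coordinates of $F$ have bounded densities, so $\Pr(\|F-a\|\le tM)\le\min(1,Kt)^D$ for any fixed $a$. If $\delta$ exceeds a small constant, this already suffices, since $\|e\|\le(\epsilon+\lambda)M$.

Otherwise let $v'$ be $v$ with its $\lfloor M^{5/4}\rfloor$ largest entries removed. Regularity forces $\|v'\|\ge c$. Take a $\delta$-net of the unit vectors with this property, of size at most $(3/\delta)^D$. If $w\in B$, some net point $v$ has
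$$\|e-\lambda Mv\|\le K(\epsilon+\lambda\delta)M,\qquad \|J^Tv\|\le K\delta .$$

Given $F$, the vector $J^Tv$ is Gaussian with covariance at least $M^{-1}\sum_dv_d'^2P_d\otimes x_dx_d^T$. Since $\|v'\|_4^4\le M^{-5/4}$, Lemma 2(b) shows that all but $o(M)$ eigenvalues of $\sum_dv_d'^2x_dx_d^T$ exceed $c/M$. Replacing $I$ by $P_d$ subtracts a positive matrix of trace at most $1$. So all but $o(N)$ eigenvalues of the covariance exceed $c/N$, and
$$\Pr(\|J^Tv\|\le K\delta\mid F)\le(K\delta)^{N-o(N)} .$$
Multiply the two probabilities and sum over the net. For $\delta\in\mathcal I$ and large $D$ we have $\delta^{-o(N)}\le2^N$. ∎

## 4 The Path Stays Regular

Volume alone cannot stop a few data points from degenerating. For those we use the symmetry between data points.

Put $\xi_j=\sqrt M\tilde W_j$. For $t=j+u$ with $0<u\le1$, interpolate the iterates by
$$w_t=w_j-2u\eta J_j^Te_j+\mathbf 1_{j<n}\big(-u\eta\theta w_j+\sqrt{2u\eta\theta}\,\xi_j\big).$$
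Given constants $\bar r$ and $b$, call step $j$ *tame* if $r_j\le\bar r$ and $\epsilon_j\le be^{-j/b}$.

**Proposition 9** ([PROVED]). *Fix $\bar r\ge K$, $\eta\le c\bar r^{-4p}$, $\theta\le1$, $n$ and $b$. W.o.p. the following hold for all $t'\le t\le b\log D$ such that every step $j<t$ is tame.*

*(a) $r_t,\epsilon_t,\sigma_t$ are within $M^{-1/4}$ of centers that depend only on $t$ and $T$.*

*(b) $\|J_t\|_{\rm op}\le Kr_t^{p-1}+o(1)$, and*
$$\|J_t-J_{t'}\|_{\rm op}\le K\max(r_t,r_{t'})^{p-2}\|w_t-w_{t'}\|/M+o(1).$$

*(c) If $r_t\ge1/\log D$, then $w_t$ is regular.*

*Proof.* Condition on $T$. Write $x_d=\gamma_d/\|\gamma_d\|$ with $\gamma_d$ Gaussian, and let $\omega$ collect the $\gamma_d$, $y_d/s$, $w_0$ and $\xi_j$. Two families of orthogonal maps act on $\omega$.

- Signed permutations of the pairs $(x_d,y_d)$ leave the path unchanged, because $p$ is odd.
- The map $x_d\mapsto Ox_d$, $w_0\mapsto w_0O^T$, $\xi_j\mapsto\xi_jO^T$ sends $W_t$ to $W_tO^T$.

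W.o.p., Lemmas 2 and 6(a,b) hold on the whole arc, as do $\|\gamma_d\|\ge\sqrt M/2$ and $\|w_0\|,\|\xi_j\|\le KM$. To see this, apply them on a grid of angles with spacing $D^{-K}$ and use continuity. A point of $\mathcal Z$ at one angle lies, after halving, in $\mathcal Z$ at the nearest grid angle.

A dot denotes the derivative in a unit direction of $\omega$, so $\|\dot X\|_F\le2M^{-1/2}$. Suppose inductively that, on the arc and for $t\le j$, we have $r_t\prec1$ and $\|\dot w_t\|\le L=M^{o(1)}$. This holds at $j=0$ with $L=1$.

We apply Lemma 4 to several families in turn, listing $(\kappa,h)$ up to logarithms. The subfamilies are polynomially fine nets of the indices, times included. Below, $\Delta$ denotes the difference between times $t$ and $t'$, or between $W_t$ and $0$.

*Step 1.* Take $a^TWa'$ for unit vectors $a,a'$, with $(LM^{-1/2},M)$. The symmetry $O=-I$ gives $\|W\|_{\rm op}\prec L$. Since $\dot z_d=\dot Wx_d+W\dot x_d$, it follows that
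$$\sum_{d\in S}\|\dot z_d\|^2\prec L^2/M\qquad(|S|\le M).$$
With Lemma 2(c), this supplies the values of $\kappa$ in Steps 2–4.

*Step 2.* Take $\|\Delta Wx_d\|$, and then $\pm z_d^Tz_{d'}$ for $d\ne d'$, with $(LM^{-1/2},1)$. Permutations, sign changes and Lemma 2(a) give
$$\big|\,\|\Delta Wx_d\|-\|\Delta w\|/M\,\big|\prec LM^{-1/2},\qquad|z_d^Tz_{d'}|\prec LM^{-1/2}.$$
So $W_t$ and $W_{t'}$, divided by $\varrho=\max(r_t,r_{t'})+M^{-1/20}$, lie in $\mathcal Z$. Lemma 6 now applies by homogeneity. Also $w_t$ is spread if $r_t\ge1/\log D$.

*Step 3.* Take $\pm e_d$ and $\|g_d\|$ with $(L,1)$, and $\|W^Tg_d\|$ with $(L^2,1)$. Then $\|e\|_\infty\prec L$, and the $\|g_d\|$ agree to within $M^{o(1)}$. The mean of $\|W^Tg_d\|^2$ over $d$ is at most $\|W\|_F^2\|G\|_{\rm op}^2/D\prec M$. Hence $\max_d\|W^Tg_d\|\prec\sqrt M$.

*Step 4.* Take $a^TGv$ for unit vectors $a,v$, where $v$ has at most $M$ nonzero entries, with $(L,M)$. By Lemma 6(a), its average over permutations is at most $K\sqrt M$. So $\|G_S\|_{\rm op}\prec L\sqrt M$ for $|S|\le M$. Now
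$$\sqrt M\,\dot J^Tv=\sum_dv_dA_d\dot Wx_dx_d^T+\sum_dv_dA_dW\dot x_dx_d^T+G\,\mathrm{diag}(v)\dot X^T .$$
Bound the first term by Lemma 6(b), the second by (2) for $X$, and the third by (2) for $G$. This gives
$$\|\dot J^Tv\|\prec L\,\nu(v)M^{-1/2}\qquad\text{for all }v. \tag{5}$$

*Step 5.* Take $\|\Delta J^Tv\|$ for sparse $v$ with $\|v\|\le1$ and $\|v\|_\infty\le M^{-1/4}$. By (5) we may use $(LM^{-3/4},M^{5/4})$. Averaging the square over sign changes gives
$$\Big|\,\|\Delta J^Tv\|^2-M^{-1}\sum_dv_d^2\|\Delta g_d\|^2\Big|\le M^{-1/8+o(1)}. \tag{6}$$
This extends to every sparse $v$ with $\|v\|\le1$. Indeed, the entries above $M^{-1/4}$ have $\ell_1$ norm at most $M^{1/4}$, and $\|\Delta G_S\|_{\rm op}\prec LM^{5/8}$ on the support $S$. So the off-diagonal terms that involve those entries total
$$\prec M^{-1}\cdot M^{1/4}\cdot\sqrt M\cdot LM^{5/8}\cdot M^{-1/2}=LM^{-1/8}.$$
With Step 3 and Lemma 6(c), (6) gives the sparse lower bound in the definition of regularity.

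*Step 6.* Take $\max_{v\in\mathcal V}\langle\Delta J^Tv,U\rangle$ for $U$ of rank at most $M^{4/5}$ with $\|U\|_F\le1$. By (5) we may use $(L/M,M^{9/5})$. So replacing $U$ by $UO$ changes the value by $\prec LM^{-1/10}$. For uniformly random $O$,
$$\mathbb E_O\|\Delta J[UO]\|^2\le\|\Delta G\|_{\rm op}^2/M^2 .$$
By Lemma 6(a), the value is therefore at most $K\varrho^{p-2}|\Delta W|_X+M^{-1/10+o(1)}$.

*Step 7.* A unit vector $v$ is a sparse vector plus an element of $\mathcal V$. A unit matrix $U$ is a matrix of rank at most $M^{4/5}$ plus an element of $\mathcal U$. Steps 5 and 6 and Lemma 6(a) cover all the combinations. This proves (b), with polynomially small errors, and then (c). Finally, Lemma 4 applied to $r,\epsilon,\sigma$ with $(LM^{-1/2},1)$ gives (a).

*Closing the induction.* Suppose the centers at step $j$ satisfy the tameness bounds to within $M^{-1/4}$. Given $T$, this is a deterministic condition. By (b), $r_t\prec1$ up to time $j+1$.

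We have $\dot e=J\dot w+(g_d^TW\dot x_d-\dot y_d)_d$, and the last vector has norm $\prec1$ by Step 3. By (b) and the bound on $\eta$, the matrix $I-2u\eta J^TJ-\mathbf 1_{j<n}u\eta\theta I$ has norm at most $1$. Now use (5) with $v=e$, and $\|e\|_\infty\prec L$. For a fixed power $\ell$ of $\log D$, we may take
$$L_{j+1}=L_j\big(1+\ell\,(be^{-j/b}+M^{-1/4})\big)+\ell .$$
Thus $L_j\le\exp(O((\log\log D)^2))=M^{o(1)}$ for $j\le b\log D+1$.

Lemma 4 is used $O(\log D)$ times, so the failure probability grows only by a power of $D$. If the centers first violate the condition at step $j$, then by (a) that step is not tame, and nothing more is claimed. ∎

## 5 During the Warm-Up

Take $\bar r^2=K(1+\tau)$ and $b$ large. Suppose $j<n$, the earlier steps are tame, and $r_j\le\bar r$. Proposition 9(b) and (1) give
$$\epsilon_j\le K\bar r^p,\qquad\|J_j^Te_j\|\le K\bar r^{2p-2}\|w_j\|+o(M).$$
Also $-\langle w,J^Te\rangle=p\langle y-F,F\rangle\le p\|y\|^2/4$.

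W.o.p. the fresh vector $\xi_j$ has $\|\xi_j\|^2\le2N$ and is nearly orthogonal to $w_j$ and $J_j^Te_j$. Hence, for $j<t\le j+1$,
$$r_t^2\le r_j^2+K\eta,\qquad r_t\ge(1-K\eta\bar r^{2p})r_j-o(1).$$
By induction, w.o.p. the whole warm-up is tame and regular, with $c_\tau\le r_t\le\bar r$.

For the rest of this section, condition on $(X,y,T)$. By Markov's inequality we may assume that these events still hold w.o.p., and that Lemmas 7 and 8 hold for a large fixed interval $\mathcal I$. Each $w_t$ is a polynomial of bounded degree in Gaussian variables, with polynomially bounded coefficients. So the exceptional event contributes $o(1)$ to the expectation of any function bounded by a polynomial in $D$ and $\|w\|$.

### 5.1 A nearly stationary time

Let $\rho_t$ be the density of $w_t$. Put $\beta=\sqrt{2/\theta}$ and
$$V=\tfrac12\|w\|^2+\tfrac12\beta^2\|e\|^2,\qquad \mathcal F(t)=\mathbb E[V+\log\rho_t],\qquad \zeta_t=\nabla\log\rho_t+\nabla V .$$

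**Lemma 10** ([PROVED]). *Let $\tau\ge K/\theta^2$, and let $\eta$ be small in terms of $\theta,\tau$. Then $\mathcal F(t)\le\mathcal F(t')+N$ for $t'\le t\le n$. Moreover $\mathbb E\|\zeta_{t_*}\|^2\le N$ at some time $t_*\in(0,n)$.*

*Proof.* For $j<t<j+1$ the density is a Gaussian convolution, and
$$\partial_t\rho_t=\eta\theta\,\nabla\cdot\big(\rho_t\,\mathbb E[\nabla V(w_j)\mid w_t]+\nabla\rho_t\big).$$
Integration by parts and Cauchy–Schwarz give
$$\mathcal F'(t)\le-\tfrac{\eta\theta}2\mathbb E\|\zeta_t\|^2+\tfrac{\eta\theta}2\mathbb E\|\nabla V(w_t)-\nabla V(w_j)\|^2 .$$
There is no upward jump at $t=j$. Indeed, adding the noise alone cannot increase $\mathbb E\log\rho$, and it makes the Fisher information $O(1/u)$. Inserting the drift, of size $O(u)$, then changes $\mathbb E\log\rho$ by $O(\sqrt u)$.

W.o.p. $\|w_t-w_j\|\le K_\tau\sqrt\eta M$. By Proposition 9(b) and (1), the last expectation is at most $K_{\theta,\tau}\eta N$. For small $\eta$, that term therefore integrates to at most $N$ over $[0,n]$, which proves the first claim.

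Finally, $\mathcal F(0)\le KN/\theta$ and $\mathcal F\ge-\log\int e^{-V}\ge-KN$. So the time average of $\mathbb E\|\zeta_t\|^2$ is at most $KN/(\theta^2\tau)$. ∎

### 5.2 The law cannot sit on a small area

Work at time $t_*$, and let $r$ be the center of $r_{t_*}$. For a scale $a>0$, embed weight space as a submanifold $\Sigma\subset\mathbb R^{N+D}$ by
$$\iota(w)=(w/a,\ \beta e(w)).$$
The induced metric is $\Gamma=a^{-2}(I+a^2\beta^2J^TJ)$. Write the area element as $e^\phi dw$, and put $\chi=a\beta r^{p-1}$. At regular points with $r(w)\le2r$,
$$e^\phi\le a^{-N}(1+K\chi)^D. \tag{7}$$
Let $\iota^{\rm tan}$ be the tangential part of the position vector $\iota$.

**Lemma 11** ([PROVED]). *Suppose $\min(1,r)\le a\le1$ and $\frac ar\min(1,\chi^2)\le1$. Then*
$$\mathbb E\|\iota^{\rm tan}\|^2\le KN,\qquad\mathbb E\log\rho_{t_*}\le\mathbb E\phi+KN,$$
*and $\Pr(w_{t_*}\in B)\le K\,\mathrm{area}(\iota(B))^{1/N}$ for every measurable set $B$.*

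*Proof.* The density with respect to area is $q=\rho_{t_*}e^{-\phi}$. Let $Q=\|\iota\|^2/2$, whose gradient on $\Sigma$ is $\iota^{\rm tan}$. In the coordinates $w$,
$$\nabla\log q=-\nabla Q+\zeta',\qquad\zeta'=\zeta_{t_*}+(a^{-2}-1)w-\nabla\phi .$$
The norm $|\cdot|$ of a differential in the metric $\Gamma$ is at most $a$ times its Euclidean norm. By Lemmas 7 and 10 and the conditions on $a$, we get $\mathbb E|\zeta'|^2\le KN$.

The mean curvature $\mathcal H$ is the normal part of $(0,\beta(\mathrm{tr}\,\Gamma^{-1}\nabla^2F_d)_d)$. By Lemma 7, w.o.p. $\|\mathcal H\|\prec\sqrt M$. The Laplacian of $Q$ on $\Sigma$ is $N+\langle\mathcal H,\iota\rangle$, which therefore has mean $N+o(N)$.

Since $\rho_{t_*}$ has all moments and finite Fisher information, we may integrate by parts on $\Sigma$:
$$\mathbb E|\nabla Q|^2=N+o(N)+\mathbb E\langle\nabla Q,\zeta'\rangle_\Gamma .$$
Hence $\mathbb E|\nabla Q|^2\le KN$, and $\mathbb E|\nabla\log q|\le K\sqrt N$.

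Apply Theorem 5 to the part of $\Sigma$ over a large ball. The boundary term is at most a fixed multiple of the integral of $\rho_{t_*}$ over the bounding sphere, so it tends to zero along a sequence of radii. We obtain $\|q\|_{N/(N-1)}\le K$. Hölder's inequality gives the bound on probabilities. Jensen's inequality gives $\mathbb E\log q\le N\log\|q\|_{N/(N-1)}\le KN$. ∎

### 5.3 The free energy becomes small

**Proposition 12** ([PROVED]). *If $\theta\le\theta_0$, then $\mathcal F(n)\le D\log\beta+KN$.*

*Proof.* We show that the centers at time $t_*$ satisfy $c\le r\le K$ and $\epsilon\le K/\beta$.

*The weights are not too near the origin.* Let $\Lambda$ be a large constant, and suppose $\Lambda^3\beta^2r^{2p}\le1$. For large $\beta$, Lemma 11 applies with $a=\Lambda r$, and $\chi\le1$. By (7), the regular points with $r(w)\le2r$ have area at most $(K/\Lambda)^N$. They have probability $1-o(1)$, a contradiction. So $\beta r^p\ge c$.

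*A Lagrange multiplier.* Now take $a=\min(1,r)$ and $k=r/a=\max(1,r)$. Then $\chi\ge ck$. With probability at least $3/4$, the point $w_{t_*}$ is regular, is close to its centers, and has $\|\iota^{\rm tan}\|\le KM$.

Normal vectors to $\Sigma$ have the form $(-a\beta J^Tu,u)$. So at such a point there is a $u\in\mathbb R^D$ with
$$\|w/a+a\beta J^Tu\|\le KM,\qquad\|\beta e-u\|\le KM. \tag{8}$$

*The multiplier is small.* Suppose $\lambda\le\|u\|/M\le\lambda+1$. By (8), with $v=u/\|u\|$,
$$w\in B(r,\ K/\beta,\ \delta,\ \lambda/\beta),\qquad\delta=\frac{Kk}{\chi\lambda}.$$
Note that $\lambda\delta\le K$ and $\chi/(\beta r^p)=1/k$. By (7) and Lemma 8, this set has area at most
$$a^{-N}(K\chi)^D(Kr)^N\Big(\frac K{\beta r^p}\Big)^D\delta^{N-D}\le K^N(k\delta)^{N-D}.$$
If $\lambda\ge\Lambda k^2/\chi$, then $k\delta\le K/\Lambda$. The number of unit intervals needed to cover the possible values of $\|u\|/M$ is bounded independently of $D$.

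By Lemma 11, the probability that (8) holds with $\|u\|\ge\Lambda Mk^2/\chi$ is thus at most $K\Lambda^{-(1-1/C)}$. Because $C>1$, this is below $1/4$ for a large constant $\Lambda$. Some point close to the centers therefore satisfies (8) with
$$\|u\|\le KMk^2/\chi .$$

*Conclusion.* If $r\le1$, this says $\|u\|\le KM$. If $r\ge1$, it says $\|u\|\le KMr^{3-p}/\beta\le KM/\beta$. In both cases (8) gives $\epsilon\le K/\beta$. For large $\beta$ we then have $\|F\|\asymp M$, and (1) gives $r\ge c$.

If $r\ge1$, pair the first vector in (8) with $w$ and use $Jw=pF$:
$$\|w\|^2\le KM\|w\|+p\beta\|u\|\|F\|\le KM\|w\|+KM^2 .$$
So $r\le K$.

It follows that $\mathbb EV\le KN$, and by (7), $\mathbb E\phi\le D\log\beta+KN$. Lemma 11 now bounds $\mathcal F(t_*)$, and Lemma 10 carries the bound to time $n$. ∎

### 5.4 Small free energy gives the floor

**Proposition 13** ([PROVED]). *W.o.p., $c\le r_n\le K$, $\epsilon_n\le K\sqrt\theta$ and $\sigma_n\ge c$. Also $\sigma_j\ge e^{-K/\theta}r_j^{p-1}$ for all $j<n$.*

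*Proof.* Let $r,\epsilon,\sigma$ be the centers at a time $j\le n$. Let $B$ be the set of regular points whose three values are within $M^{-1/4}$ of them. It has probability $1-o(1)$. Jensen's inequality, applied separately on $B$ and its complement, gives
$$\int_Be^{-V}\ge e^{-\mathcal F(j)-o(N)} .$$
Put $\delta=\sigma/r^{p-1}+\delta_0$, where $\delta_0>0$ is arbitrarily small and fixed. Then $B\subset B(r,\epsilon+1/\beta,\delta,0)$, so Lemma 8 gives
$$e^{-\mathcal F(j)}\le e^{-c(r^2+\beta^2\epsilon^2)N}(Kr)^N\min\Big(1,\frac{\epsilon+1/\beta}{r^p}\Big)^D\delta^{N-D}. \tag{9}$$
The right side is at most $K^N\delta^{N-D}$, and $\mathcal F(j)\le KN/\theta$. Hence $\delta\ge e^{-K/\theta}$, which proves the last claim.

At $j=n$, the left side of (9) is at least $K^{-N}\beta^{-D}$, by Proposition 12. If $r$ were below a small constant, then $\epsilon\ge c$ by (1). The right side would be at most $K^Ne^{-c\beta^2N}$, which is impossible for large $\beta$. So $r\ge c$, and the factors $\beta^{-D}$ cancel:
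$$K^{-N}\le e^{-c(r^2+\beta^2\epsilon^2)N}\,r^N(1+\beta\epsilon)^D\,\delta^{N-D}.$$
Regularity gives $\delta\le K$. So this inequality forces $r\le K$, $\beta\epsilon\le K$ and $\delta\ge c$. None of these constants depends on $\delta_0$ or $\theta$. ∎

## 6 After the Warm-Up

The error is now small compared with the floor. We finish with a bootstrap of the usual kind, as in Theorem 9 of Edmonds. Proposition 9(b) supplies the dimension-free Lipschitz constant that it needs.

*Proof of Theorem 1.* Since $\alpha_{\max}\le M\|J\|_{\rm op}^2$ and $\lambda_{\min}(R)=M\sigma^2$, part (c) follows from Proposition 13 and regularity.

For (a) and (b), we show by induction that for $j\ge n$,
$$\|e_{j+1}\|\le(1-\eta\sigma_n^2)\|e_j\|. \tag{10}$$
First let $j<j_1=\lfloor b\log D\rfloor$, where $b$ is large in terms of $\eta$ and $\tau$. If (10) holds at the earlier steps, then summing a geometric series gives
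$$\|w_t-w_n\|\le K\|e_n\|\le K\sqrt\theta M\qquad(n\le t\le j+1).$$
So all steps up to $j$ are tame. Proposition 9(b) gives $\|J_t-J_n\|_{\rm op}\le K\sqrt\theta$ on this interval. Therefore
$$e_{j+1}=e_j-2\eta\int_j^{j+1}J_tJ_j^Te_j\,dt=(I-2\eta J_nJ_n^T+E)\,e_j,\qquad\|E\|_{\rm op}\le K\eta\sqrt\theta .$$
Since $\sigma_n\ge c$ with $c$ independent of $\theta$, (10) follows once $\theta_0$ and $\eta$ are small.

At time $j_1$ we have $\|e\|\le1/D$, if $b$ is large. On the unit ball around $w_{j_1}$ every $\|z_d\|$ is at most $K$. Lemma 2 then gives, for any two points of that ball,
$$\|\Delta J\|_{\rm op}\le M^{-1/2}\|\Delta G\|_F\le K\|\Delta w\| .$$
While (10) holds, the remaining path has length at most $K/D$. So the bound $\|J_t-J_n\|_{\rm op}\le K\sqrt\theta$, and with it the induction, continues forever.

Thus $\sigma_j\ge\sigma_n/2$ and $\|J_j\|_{\rm op}\le K$ for all $j\ge n$, which is (a). Part (b) is (10) together with $\epsilon_n\le K\sqrt\theta$. ∎

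**Remark 14** ([PROVED]; training is not lazy). The constant $K_0$ comes from bounds on $X$ and $T$ alone, so it does not depend on $s$. At time $j_1$ we have $\|F\|=(1+o(1))s\sqrt D$, and regularity gives $\|F\|\le K_0r^pM$. Hence $\|W\|_F$ has grown by a factor at least $c's^{1/p}$, and every $\alpha_d$ by a factor at least $c's^{2-2/p}$, where $c'$ is independent of $s$.

## 7 Open Problems

1. **Remove the noise.** The floor in Theorem 1(a) is uniform as $\theta\to0$, but our warm-up lasts $K/\theta^2$ units of time. Is the theorem true at $\theta=0$?
2. **Lower the degree.** Proposition 4 of Edmonds shows that a quadratic readout fails at $M=M'$ when $MM'/D$ is a constant below $2$. Does a cubic readout work for every $C>1$?
3. **Stationary readouts.** For the Gaussian kernel, the Hessian has a component proportional to $-f(z)I$, so the graph is no longer nearly minimal. How does the threshold in $C$ then depend on the size of the labels?
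4. **Other noise.** Minibatch noise lies in the row space of $J$. Can it replace the isotropic noise used here?
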